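# Asymptotic Sufficiency of Persistent Homology for the Coalescent with Recombination at High Mutation Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that in the neutral infinite-sites coalescent with recombination, at high mutation rates, the degree 0 barcode of the Hamming distances between $n$ genomes is asymptotically as informative as their entire ancestral recombination graph. Let $\rho$ and $\theta$ be the scaled recombination and mutation rates, and let $N=\sum_{i=0}^{n-1}\rho/(\rho+i)$. We assume that $\theta\ge N^{3/2}\log n$ and that recombination rarely exchanges very small fractions of the genome. The rate $\rho$ is bounded away from zero, and is either bounded or, for segmented genomes, $o(n)$. If $\theta$ is known, one number computed from the tropical coordinates of the barcode is asymptotically sufficient as $n\to\infty$ and attains the Cramér–Rao bound of the complete history. The barcode is then asymptotically equivalent to an explicit exponential family. If $\theta$ is unknown and also satisfies $N^2\le\theta\le n^{o(1)}$, two such numbers are asymptotically sufficient and efficient for $(\theta,\rho)$. We also prove that a sum of $k$ tree metrics has no Vietoris–Rips homology in degrees $2^{k-1}$ and above, and that this is sharp.

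## 1 Introduction

This paper identifies a standard statistical model in which replacing the data by their persistence barcode asymptotically loses no information. The model is the coalescent with recombination, and the regime is that of large samples and high mutation rates. From the barcode alone one can then simulate the unobserved evolutionary history with vanishing total variation error.

Our starting point is the work of Monod, Kališnik, Patiño-Galindo and Crawford (2019), who sought likelihoods and exponential families for persistent homology in order to study viral evolution. They proved that the tropical coordinates of Kališnik (2019) are sufficient statistics for barcodes. Like the sufficiency theorem of Turner et al. (2014), theirs follows from injectivity; Kubo (2026) extends the underlying separation theorem. It compares the coordinates with the barcode. It leaves open how much is lost in passing from the data to the barcode, a map that is far from injective, and which exponential family an evolutionary model actually produces.

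These questions run through the topological study of recombination. Chan et al. (2013) proved that tree-like data have no homology in positive degrees, and used degree 1 bars to detect reticulate evolution; see also Cámara et al. (2016). Emmett et al. (2014) estimated $(\theta,\rho)$ from a barcode likelihood whose form was fitted to simulations. Humphreys et al. (2019) found empirically that degree 0 bars help to predict $\rho$. The closest rigorous work is by Lesnick et al. (2020). For completely sampled galled trees they bound the number of recombinations from below by the number of degree 1 bars, and they take a first step toward a probabilistic theory. In other models, Biagetti et al. (2026) learn topological summaries by maximizing Fisher information. None of these works determines how much information about recombination a barcode retains.

Our main result, Theorem 6, is that under the assumptions in the abstract it asymptotically retains all of it, and that degree 0 suffices. The benchmark is an observer who sees every coalescence, recombination and mutation in the history of the sample. Benchmarks of this kind were used by Fu and Li (1993) for mutation and by Griffiths and Jenkins (2023) for recombination.

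The reason is geometric. A recombinant inherits its two parts from essentially unrelated parents, so it is far from the other genomes and creates a long bar in degree 0. About $N$ bars arise in this way, with fluctuations of order $\sqrt N$. At genealogical scale $\varepsilon$, ordinary descent adds at most about $2/\varepsilon$ bars, with fluctuations of order $\varepsilon^{-1/2}$. Chance encounters between recombinants remove at most about $N^2\varepsilon^2\log(1/\varepsilon)$. For $\varepsilon=N^{-4/5}$ both errors are $o(\sqrt N)$, and the centered number of long bars agrees with the score of the complete history.

Two classical tools enter the proof: the coalescent with freezing that underlies the sampling formula of Ewens (1972; see Dong et al., 2007), and the discretization argument of Le Cam (1956). The idea of relating clonal descent to minimum spanning trees appears in the novelty profile of Lesnick et al. (2020), which is defined from a known history. Our key estimate, Proposition 4, lets us count clonal classes without knowing the history.

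A second result, Theorem 15, is deterministic. Under the infinite-sites assumption, genomes made of $k$ reassorting segments have empty barcodes in all degrees $p\ge2^{k-1}$, and this bound is sharp. The case $k=1$ is the theorem of Chan et al. (2013).

Section 2 describes the model and compares connected components with clonal classes. Section 3 proves sufficiency and derives likelihoods for barcodes. Section 4 gives a closed-form estimator and the vanishing theorem. Section 5 discusses limitations, and two auxiliary lemmas are proved in the Appendix.

## 2 Persistent homology and the coalescent

This section sets up the barcode, its tropical coordinates and the probability model, and proves the geometric estimate behind the main result.

### 2.1 The barcode of a sample

**Vietoris–Rips persistence.** Let $(X,d)$ be a pseudometric space with $n$ points. The simplices of the complex $\mathrm{VR}_r(X,d)$ are the subsets of diameter at most $r$. As $r$ varies, its homology in degree $p$ over a field decomposes into intervals, which form the degree $p$ *barcode*.

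In degree 0 there is one infinite bar, together with bars $[0,d_1),\dots,[0,d_{n-1})$ whose lengths are the edge lengths of a minimum spanning tree. Bars of length zero are discarded. The number $\beta_0(r)$ of bars longer than $r$ is the number of components of the graph that joins points at distance at most $r$.

**Tropical coordinates.** The coordinate $E_{(0,1)^j}$ of Monod et al. (2019) is the sum of the $j$ largest $d_i$. These coordinates are the coefficients of the max-plus polynomial
$$\Phi(r)=\max_{0\le j<n}\big(E_{(0,1)^j}-jr\big)=\sum_i\max(d_i-r,0).$$
When distances are integers,
$$\beta_0(r)=1+\Phi(\lfloor r\rfloor)-\Phi(\lfloor r\rfloor+1).$$
All our statistics are built from these tropical functions.

### 2.2 The coalescent with recombination

The genome is the interval $[0,1)$, and $|I|$ denotes Lebesgue measure.

**Definition 1.** A *recombination mechanism* is a probability distribution $\nu$ on finite unions $I$ of intervals $[a,b)\subseteq[0,1)$ such that, for some constant $C_0$,
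$$\nu\{I:\min(|I|,1-|I|)\le u\}\le C_0u\qquad\text{for all }u>0.\tag{1}$$
It is *segmented* if the genome is divided into $k$ fixed intervals and $I$ is almost surely a union of some of them.

Crossover, where $I=[0,U)$ and $U$ has a bounded density, satisfies (1). So does every distribution on proper nonempty unions of segments, which models reassortment. Throughout, $\nu$ is fixed and known, and constants may depend on it.

**The ancestral process.** We use the model of Hudson (1983) and Griffiths and Marjoram (1997), with mechanism $\nu$. Time runs backward. Each lineage $\ell$ carries a set of ancestral sites, also written $\ell$. Initially there are $n$ lineages, each carrying the whole genome.

- Each pair of lineages merges at rate 1 into a lineage carrying their union.
- Each lineage draws a set $I\sim\nu$ at rate $\rho/2$. If $\ell\cap I$ and $\ell\setminus I$ are both nonempty, we say that $I$ *divides* $\ell$, and the lineage *splits* into these two parts. Otherwise nothing happens or is recorded.
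- Each lineage mutates at rate $\theta|\ell|/2$, at a uniform site of $\ell$. The mutation is inherited by the individuals that descend from $\ell$ at that site.

The mergers and splits form the *genealogy*. The lineages carrying any one site form Kingman's coalescent.

**Distances.** Let $T_s(x,y)$ be the time at which the ancestors of individuals $x$ and $y$ at site $s$ merge, and put
$$\bar d(x,y)=\int_0^1T_s(x,y)\,ds.$$
The *Hamming distance* $D(x,y)$ counts the mutations inherited by exactly one of $x$ and $y$. Given the genealogy, it is Poisson with mean $\theta\bar d(x,y)$. From now on, $\beta_0$ refers to the observable distance $D$, and $\bar\beta_0$ refers to $\bar d$.

**The complete history.** Let $\zeta$ be the first time $t\ge1$ at which every site has a single ancestor. The *complete history* $\mathcal H$ is the record of all events up to $\zeta$, and $P_{\theta,\rho}$ is its law. It determines the sequence data, and hence the barcodes in all degrees.

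Let $R$ and $S$ be the numbers of splits and mutations in $\mathcal H$. As for any Markov jump process, the likelihood is read off from the rates. It is proportional to
$$\rho^Re^{-\rho L_1}\,\theta^Se^{-\theta L_2},\tag{2}$$
where
$$L_1=\frac12\int_0^\zeta\sum_\ell\nu\{I\text{ divides }\ell\}\,dt,\qquad L_2=\frac12\int_0^\zeta\sum_\ell|\ell|\,dt.$$
The scores for $\log\rho$ and $\log\theta$ are the compensated counts $R-\rho L_1$ and $S-\theta L_2$. The second moment of a compensated count equals the mean of the count, and counts with no common jumps give orthogonal martingales. The Fisher information for $(\log\rho,\log\theta)$ is therefore $\mathrm{diag}(\mathbb ER,\mathbb ES)$.

### 2.3 Clonal classes and connected components

**Definition 2.** The *clonal partition* $\Pi_t$ of the sample starts as $n$ singletons, all *active*. When the lineages of two active blocks merge, the blocks merge into one active block. When the lineage of an active block splits, the block becomes *frozen* and never changes again. Let $A_t$ and $F_t$ count the active and frozen blocks, and put $M_t=A_t+F_t$ and $K=F_\infty$.

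An active block lies on a single lineage, which carries the whole genome and is divided by almost every $I$. Distinct active blocks lie on distinct lineages. Thus $(A_t,F_t)$ is itself a Markov chain. When $A_t=j$, mergers occur at rate $j(j-1)/2$ and freezes at rate $\lambda j/2$, with $\lambda=\rho$. Since $A_\zeta\le1$, we have $K=M_\zeta$, so $K$ is a function of $\mathcal H$.

We will need this chain for other values of $\lambda$ as well. Write
$$\kappa_j(\lambda)=\sum_{i=0}^{j-1}\frac{\lambda}{\lambda+i},\qquad m(\lambda,t)=\mathbb E_\lambda M_t.$$
Comparison with an integral gives $0\le\kappa_n(\lambda)-\lambda\log(1+n/\lambda)\le1$. The following facts are proved in Appendix A1.

**Lemma 3.** *For all $\lambda,t>0$:*

1. *$K$ is a sum of independent Bernoulli variables, with mean $\kappa_n(\lambda)$ and variance between $\kappa_n(\lambda)-1-\lambda$ and $\kappa_n(\lambda)$.*
2. *$\operatorname{Var}A_t\le\mathbb EA_t\le1+2/t$.*
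3. *$\operatorname{Var}(M_t-K)\le2+4/t$.*
4. *If $\tau$ is a stopping time with $A_\tau\le1$, then $\frac\lambda2\int_0^\tau A_u\,du-\kappa_n(\lambda)$ has $L^2$ norm at most $1+\sqrt{1+\lambda}$.*
5. *$m(\lambda,t)$ is nondecreasing in $\lambda$.*

Our key estimate says that connected components rarely contain more than one clonal block.

**Proposition 4.** *We have $\bar\beta_0(t)\le M_t$ for all $t$. There is a constant $C$, depending only on $C_0$, such that for all $n$, $\rho$, $0<t\le1/2$ and integers $J\ge1$,*
$$\mathbb E\big[(M_t-\bar\beta_0(t))\,\mathbf 1\{M_t\le J\}\big]\le C\,Jt\log(1/t)\,(1+\rho t+Jt).$$

*Proof.* Members of one block of $\Pi_t$ satisfy $T_s\le t$ at every site. This proves the first claim. It also shows that $M_t-\bar\beta_0(t)$ is at most the number of pairs of blocks that are *joined*, meaning that they have members $x,y$ with $\bar d(x,y)\le t$. Two active blocks are never joined, because their members have $T_s>t$ at every site.

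List the blocks of $\Pi_t$ as $B_1,B_2,\dots$, with the frozen blocks first, in order of freezing, and then the active blocks in order of their least elements. Let $\sigma_j$ be the minimum of $t$ and the $j$th freezing time. This is a stopping time, and at that time it is known whether $B_j$ exists and what it is. Let $Y_i$ count the blocks $B_j$ with $i<j\le J$ that are joined to $B_i$, with $Y_i=0$ if $B_i$ is not a frozen block. It suffices to bound $\sum_{i\le J}\mathbb EY_i$.

*Reduction to two sites.* Fix $i$, suppose that $B_i$ is frozen, and condition on the genealogy up to $\sigma_i$. The split that freezes $B_i$ divides the genome into parts of measures $1-w$ and $w\le1/2$. Independently of the future, choose a uniform site $s$ in the first part and an independent uniform site $s'$ in the second. Put
$$u=4t,\qquad u'=2t/w\ge u.$$
Let $\xi,\xi'$ be the lineages ancestral to $B_i$ at $s,s'$, regarded as functions of time. Let $\eta,\eta'$ be those ancestral to $B_j$, which are well defined from time $\sigma_j$ on. Let $G_j$ be the event that $B_j$ exists, that $\xi=\eta$ at time $u$, and that $\xi'=\eta'$ at time $u'$.

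If $\bar d(x,y)\le t$, Markov's inequality shows that $T_\cdot(x,y)\le u$ on at least half of the first part, and $T_\cdot(x,y)\le u'$ on at least half of the second. So whenever $B_j$ is joined to $B_i$, the event $G_j$ holds with probability at least $1/4$ over the choice of sites. Hence
$$\mathbb EY_i\le4\sum_{i<j\le J}\mathbb P(G_j).$$

*Counting mergers.* Now condition on $s,s'$ as well. The lineages $\xi,\xi'$ are distinct at time $\sigma_i$. The time $\gamma$ at which they next coincide therefore satisfies $\mathbb P(\gamma\le t)\le t$.

Call $B_j$ *touched* if its lineage just before $\sigma_j$ is $\xi$ or $\xi'$. These two lineages split at total rate at most $\rho$, and they carry at most two active blocks at time $t$. Given the past at any stopping time, the expected number of touched blocks still to come is thus at most $2+\rho t$.

Put $q=\min(1,6u')$, so that $q\ge t$. We apply the strong Markov property at $\sigma_j$ in four cases.

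- *$B_j$ is not touched and $\gamma>\sigma_j$.* Then $\xi\ne\xi'$, and both differ from $\eta$ and $\eta'$. A single merger cannot produce both $\xi=\eta$ and $\xi'=\eta'$. So $G_j$ requires a merger among these four lineages by time $u$, and a second by time $u'$. Such mergers occur at rate at most 6, so the conditional probability of $G_j$ is at most $6uq$.
- *$B_j$ is not touched and $\gamma\le\sigma_j$.* This case has probability at most $t$. Since $\xi\ne\eta$, the conditional probability of $G_j$ is at most $u$.
- *$B_j$ is touched and $\gamma>\sigma_j$.* At least one of $\xi=\eta$ and $\xi'=\eta'$ fails at time $\sigma_j$. The conditional probability of $G_j$ is at most $\min(1,u')\le q$.
- *$B_j$ is touched and $\gamma\le\sigma_j$.* By the strong Markov property at $\gamma$, the expected number of such $j$ is at most $t(2+\rho t)$.

Summing the four contributions gives
$$\sum_{i<j\le J}\mathbb P(G_j)\le J(6uq+tu)+(2+\rho t)(q+t)\le28\,q\,(1+\rho t+Jt).$$
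Finally, the set drawn at a freeze has law $\nu$. By (1),
$$\mathbb Eq=\mathbb E\min(1,12t/w)\le\int_0^1\min(1,12C_0t/y)\,dy=O\big(t\log(1/t)\big).$$
Summing over $i\le J$ completes the proof. ∎

## 3 Sufficient statistics and likelihoods for evolutionary histories

We now state the main theorem. Its proof computes the scores of the complete history and then recovers them from the barcode.

### 3.1 Asymptotic sufficiency of the barcode

**Definition 5.** A statistic $T=T_n(\mathcal H)$ is *asymptotically sufficient* over parameter sets $\Xi_n$ if there are Markov kernels $Q_n$, not depending on the parameter, such that
$$\sup_{\vartheta\in\Xi_n}\big\|P_\vartheta-\mathbb E_\vartheta\,Q_n(\,\cdot\mid T)\big\|_{\mathrm{TV}}\longrightarrow0.$$

In any decision problem with bounded loss, a procedure based on $\mathcal H$ can then be matched by one based on $T$, up to a uniformly vanishing difference in risk.

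**The parameter range.** Fix $\rho_0>0$ and a sequence $\bar\rho_n$. We assume that either

- $\bar\rho_n$ is bounded and $\nu$ is any recombination mechanism, or
- $\bar\rho_n=o(n)$ and $\nu$ is segmented.

Put $N=\kappa_n(\rho)$ and
$$\Theta_n=\big\{(\theta,\rho):\ \rho_0\le\rho\le\bar\rho_n,\ \ \theta\ge N^{3/2}\log n\big\}.$$
For a sequence $\bar\theta_n=n^{o(1)}$, let $\Theta_n'$ be the subset on which $N^2\le\theta\le\bar\theta_n$. For example, a fixed $\rho$ with $\theta=(\log n)^3$ is allowed in both sets.

All limits below are taken as $n\to\infty$ along an arbitrary sequence of parameters in the set concerned, which is $\Theta_n$ unless otherwise stated. They therefore hold uniformly. On $\Theta_n$ we have $N\to\infty$ and $\rho=o(N)$.

**The estimators.** We use three steps. If a step fails to define a number in $(0,\infty)$, its output is set to 1.

1. If $\theta$ is known, put $\hat\theta=\theta$. Otherwise let $\hat\theta$ be Ewens' estimator, the solution of $\kappa_n(\hat\theta)=\beta_0(0)$.
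2. Let $\hat J$ be the largest power of two $j\le\hat\theta/\log n$ for which $\beta_0(30\hat\theta/j)\ge j/2$. Put $\hat\varepsilon=\hat J^{-4/5}$.
3. Put $\hat\rho=\inf\{\lambda>0:\ m(\lambda,\hat\varepsilon)\ge\beta_0(\hat\theta\hat\varepsilon)\}$.

The second step only selects a scale. The estimators use the data only through the degree 0 barcode, and they do not involve $\nu$.

**Theorem 6.** *Under the assumptions above, the following hold.*

*(a) Suppose that $(\theta,\rho)\in\Theta_n$, and that $\theta$ is known or $\theta\le n$. Then*
$$\sqrt N\,(\hat\rho/\rho-1)\Rightarrow\mathcal N(0,1).$$
*The Fisher information for $\log\rho$ in the complete history is $(1+o(1))N$, so $\hat\rho$ asymptotically attains its Cramér–Rao bound.*

*(b) If $\theta=\theta_n$ is known, then $\hat\rho$ is asymptotically sufficient over $\{\rho:(\theta_n,\rho)\in\Theta_n\}$.*

*(c) If both rates are unknown, then $(\hat\theta,\hat\rho)$ is asymptotically sufficient over $\Theta_n'$. On this set the Fisher information for $\log\theta$ in the complete history is $(1+o(1))\,\theta\log n$, and*
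$$\Big(\sqrt N\,(\hat\rho/\rho-1),\ \sqrt{\theta\log n}\,(\hat\theta/\theta-1)\Big)\Rightarrow\mathcal N(0,I_2).$$

### 3.2 The information in the complete history

The next lemma, proved in Appendix A2, shows that nearly every split freezes a clonal block.

**Lemma 7.** *On $\Theta_n$ we have $\mathbb ER\le N+O(1+\rho)$ and $\mathbb E\zeta=O(1)$.*

Define
$$\Delta_1=\frac{K-N}{\sqrt N},\qquad\Delta_2=\frac{S-\theta L_2}{\sqrt{\theta\log n}},$$
and the local alternatives
$$\rho_h=\rho\Big(1+\frac h{\sqrt N}\Big),\qquad\theta_g=\theta\Big(1+\frac g{\sqrt{\theta\log n}}\Big).$$

**Proposition 8.** *We have $\mathbb ER\sim N$, $\mathbb ES=\theta(\log n+O(1))$ and $(\Delta_1,\Delta_2)\Rightarrow\mathcal N(0,I_2)$. For bounded sequences $g$ and $h$,*
$$\log\frac{dP_{\theta_g,\rho_h}}{dP_{\theta,\rho}}=h\Delta_1+g\Delta_2-\frac{h^2+g^2}2+o_P(1).\tag{3}$$

*Proof.* We have $R\ge F_\zeta\ge K-1$. By Lemma 7, the number $R-F_\zeta$ of splits that are not freezes has mean $o(N)$. Hence $\mathbb ER\sim N$ and $R/N\to1$ in probability. The compensated count of these other splits is $o_P(\sqrt N)$. With Lemma 3(4), this gives
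$$R-\rho L_1=F_\zeta-\frac\rho2\int_0^\zeta A_t\,dt+o_P(\sqrt N)=K-N+o_P(\sqrt N).$$
Lemma 3(1) and the central limit theorem give $\Delta_1\Rightarrow\mathcal N(0,1)$.

At each site, half the length of the coalescent tree is a sum of independent exponential variables with means $1,\frac12,\dots,\frac1{n-1}$. It has mean $\log n+O(1)$ and bounded variance. The quantity $L_2$ differs from the average of these half-lengths over sites by at most $\zeta/2$. Thus $\mathbb E|L_2-\log n|=O(1)$.

Given the genealogy, $S$ is Poisson with mean $\theta L_2$. This yields the formula for $\mathbb ES$ and shows that $S/(\theta\log n)\to1$ in probability. It also shows that the conditional law of $\Delta_2$ tends in probability to $\mathcal N(0,1)$. Since $\Delta_1$ is a function of the genealogy, joint convergence follows. Finally, (3) is the second-order Taylor expansion of the logarithm of (2). ∎

### 3.3 Recovering the scores from the barcode

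We use the Chernoff bound for a Poisson variable with mean $\mu$: for $0\le a\le1$, a deviation of at least $a\mu$ in a given direction has probability at most $e^{-a^2\mu/3}$.

**Long bars and recombination.**

**Proposition 9.** *Let $\delta=N^{-1/3}$, and let $\varepsilon$ be deterministic with $\varepsilon\asymp N^{-4/5}$. Then*
$$\sup_{|r/(\theta\varepsilon)-1|\le\delta}\big|\beta_0(r)-m(\rho,\varepsilon)-\sqrt N\,\Delta_1\big|=o_P(\sqrt N).$$

*Proof.* Put $t_\pm=(1\pm2\delta)\varepsilon$ and condition on the genealogy. A pair with $\bar d\le t_-$ has $D>(1-\delta)\theta\varepsilon$ with probability at most $e^{-c\theta\varepsilon\delta^2}$, for a constant $c>0$. The same bound holds for the probability that a pair with $\bar d>t_+$ has $D\le(1+\delta)\theta\varepsilon$.

On $\Theta_n$ we have $\theta\varepsilon\delta^2\ge c'N^{1/30}\log n$. With probability tending to one, neither event therefore occurs for any pair. In that case, for all $r$ in the stated range,
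$$\bar\beta_0(t_+)\le\beta_0(r)\le\bar\beta_0(t_-)\le M_{t_-}.\tag{4}$$

The process $M_t$ changes only at mergers of active blocks, where it decreases by one. By Lemma 3(2),
$$\mathbb E(M_{t_-}-M_{t_+})\le\frac12\int_{t_-}^{t_+}\mathbb EA_t^2\,dt=O(\delta/\varepsilon)=O(N^{7/15}).$$
Also $M_{t_+}\le K+A_{t_+}\le2N$ with probability tending to one. Proposition 4, with $J=\lceil2N\rceil$ and $\rho=o(N)$, gives
$$M_{t_+}-\bar\beta_0(t_+)=O_P(N^{2/5}\log N).$$
Both errors are $o_P(\sqrt N)$. By (4), $\beta_0(r)=M_\varepsilon+o_P(\sqrt N)$ uniformly in $r$. Finally, Lemma 3(3) gives
$$M_\varepsilon-m(\rho,\varepsilon)=K-N+O_P(N^{2/5}),\tag{5}$$
which completes the proof. ∎

**The number of bars and mutation.**

**Lemma 10.** *Let $\hat\theta$ solve $\kappa_n(\hat\theta)=\beta_0(0)$. If $(\theta,\rho)\in\Theta_n$ and $\theta\le n$, then $\hat\theta/\theta=1+O_P(N^{-1/2})$. On $\Theta_n'$,*
$$\sqrt{\theta\log n}\,(\hat\theta/\theta-1)=\Delta_2+o_P(1).\tag{6}$$

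*Proof.* Modify Definition 2 so that a block is frozen by the first split or mutation on its lineage. This gives the chain of Lemma 3 with $\lambda=\theta+\rho$, and $\lambda\le2\theta$ for large $n$. Let $A^*_t$ count its active blocks. Let $K^{\rm mut}$ and $K^{\rm sp}$ count the blocks eventually frozen by a mutation and by a split.

The number $\beta_0(0)$ counts distinct sequences. Members of one block have identical sequences. Two blocks frozen by mutations have different sequences: when the first is frozen, the members of the second lie in other active blocks, and so do not inherit its mutation. Hence
$$K^{\rm mut}\le\beta_0(0)\le K^{\rm mut}+K^{\rm sp}.$$
Here $\mathbb EK^{\rm sp}=\sum_{i<n}\rho/(\lambda+i)\le N$. The variable $K^{\rm mut}$ is a sum of independent Bernoulli variables with means $\theta/(\lambda+i)$, $0\le i<n$, and a termwise comparison gives $0\le\kappa_n(\theta)-\mathbb EK^{\rm mut}\le N$. Therefore
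$$\beta_0(0)=\kappa_n(\theta)+\big(K^{\rm mut}-\mathbb EK^{\rm mut}\big)+O_P(N),\tag{7}$$
and the middle term is $O_P(\sqrt{\theta\log n})$.

If $\theta\le n$, then $\kappa_n'(x)=\sum_{i<n}i/(x+i)^2$ is bounded below by a positive constant on $[\theta/2,2\theta]$, as the terms with $\theta/2\le i<\theta$ show. Thus
$$\hat\theta/\theta-1=O_P\big(\sqrt{(\log n)/\theta}+N/\theta\big)=O_P(N^{-1/2}).$$

Now work on $\Theta_n'$. Let $S^*$ count the mutations that freeze a block by time $\zeta$. It differs from $K^{\rm mut}$ by at most one, since $A^*_\zeta\le1$. By Proposition 8,
$$\mathbb E(S-S^*)\le\theta(\log n+O(1))-\theta\log(1+n/\lambda)+1=O(\theta\log\theta)=o(\theta\log n).$$
The compensated count of the other mutations is therefore $o_P(\sqrt{\theta\log n})$. By Lemma 3(4), the following equalities hold up to errors of that size:
$$S-\theta L_2=S^*-\frac\theta2\int_0^\zeta A_t^*\,dt=K^{\rm mut}-\mathbb EK^{\rm mut}.$$
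Since $N\le\sqrt\theta$, the last term of (7) is also negligible. On $[\theta/2,2\theta]$ we have $\kappa_n'=\log(n/\theta)+O(1)\sim\log n$. Inverting (7) gives (6). ∎

**The choice of scale.**

**Lemma 11.** *If $\hat\theta/\theta\to1$ in probability, then $\mathbb P(N/2\le\hat J\le8N)\to1$.*

*Proof.* All assertions about random quantities in this proof hold with probability tending to one.

Let $j_0$ be the power of two in $(N/2,N]$. Then $j_0\le\hat\theta/\log n$ and $30\hat\theta/j_0\le\theta N^{-4/5}$. Since $m(\rho,\cdot)\ge N$, Proposition 9 gives
$$\beta_0(30\hat\theta/j_0)\ge\beta_0(\theta N^{-4/5})\ge N/2\ge j_0/2.$$
So $\hat J\ge j_0$.

A value $j>2n$ fails the test in step 2, because $\beta_0\le n$. It remains to exclude the powers of two with $8N<j\le\min(2n,\,1.1\,\theta/\log n)$. For these, $\mu=10\theta/j\ge9\log n$ and $30\hat\theta/j\ge2\mu$. A pair with $\bar d\le10/j$ has $D>2\mu$ with conditional probability at most $n^{-3}$. A union bound over pairs and over $j$ shows that, for all such $j$,
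$$\beta_0(30\hat\theta/j)\le\bar\beta_0(10/j)\le K+A_{10/j}.$$
We have $K\le2N<j/4$. By Lemma 3(2) and Chebyshev's inequality, $\mathbb P(A_{10/j}\ge j/4)=O(1/j)$. These probabilities sum to $O(1/N)$ over the powers of two above $8N$. Hence all such $j$ fail the test. ∎

### 3.4 From efficiency to sufficiency

The last ingredient is the argument of Le Cam (1956), which we give in the form needed here.

**Lemma 12.** *Let $T$ be an estimator that is a function of $\mathcal H$ with countably many values. In the setting of Theorem 6(b), suppose that $T=\hat\rho$ satisfies*
$$\sqrt N\,(\hat\rho/\rho-1)=\Delta_1+o_P(1).\tag{8}$$
*In the setting of Theorem 6(c), suppose that $T=(\hat\theta,\hat\rho)$ satisfies (6) and (8). In either case, $T$ is asymptotically sufficient.*

*Proof.* Write $\vartheta=(\theta,\rho)$ and $\vartheta'=(\theta_g,\rho_h)$ with $g,h$ bounded, taking $g=0$ if $\theta$ is known. Put $\Lambda=dP_{\vartheta'}/dP_\vartheta$ and $\bar\Lambda=\mathbb E_\vartheta[\Lambda\mid T]$. By (3) and the hypothesis, $\log\Lambda=\phi(T)+o_P(1)$ for a function $\phi$ depending on $n,\vartheta,\vartheta'$.

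Every subsequential limit law of $\Lambda$ has mean one, by Proposition 8. As $\mathbb E\Lambda=1$, the sequence $\Lambda$ is uniformly integrable. For each constant $c$,
$$\mathbb E|\Lambda-\bar\Lambda|\le2\,\mathbb E\big|\Lambda-\min(e^{\phi(T)},c)\big|\le2\,\mathbb E(\Lambda-c)_++o(1).$$
Hence $\mathbb E|\Lambda-\bar\Lambda|\to0$. Since $\log\Lambda$ is tight, $\Lambda/\bar\Lambda\to1$ in probability. This ratio is nonnegative with mean one, so it also converges in $L^1$. It is the density of $P_{\vartheta'}(\cdot\mid T)$ with respect to $P_\vartheta(\cdot\mid T)$, and therefore
$$\mathbb E_\vartheta\big\|P_{\vartheta'}(\cdot\mid T)-P_\vartheta(\cdot\mid T)\big\|_{\mathrm{TV}}\to0.\tag{9}$$

Form a grid for $\rho$ by starting at $\rho_0/2$ and iterating $x\mapsto x+x/\sqrt{\kappa_n(x)}$. If $\theta$ is unknown, form a grid for it by starting at 1 and iterating $x\mapsto x+\sqrt{x/\log n}$. Round each coordinate of $T$ to a nearest grid point to obtain $\tilde\vartheta(T)$, and define
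$$Q_n(\cdot\mid T)=P_{\tilde\vartheta(T)}(\cdot\mid T).$$
This kernel does not depend on the unknown parameter. It is well defined because the laws in (2) are mutually absolutely continuous.

Let $\Gamma_c$ be the set of grid points of the form $(\theta_g,\rho_h)$ with $|g|,|h|\le c$. Near $\vartheta$, the grid spacings are comparable to $\rho/\sqrt N$ and $\sqrt{\theta/\log n}$, so the size of $\Gamma_c$ is bounded for fixed $c$. The total variation error of $Q_n$ is at most
$$P_\vartheta(\tilde\vartheta\notin\Gamma_c)+\sum_{\vartheta'\in\Gamma_c}\mathbb E_\vartheta\big\|P_{\vartheta'}(\cdot\mid T)-P_\vartheta(\cdot\mid T)\big\|_{\mathrm{TV}}.$$
The sum tends to zero by (9). The upper limit of the first term tends to zero as $c\to\infty$, by the hypothesis and the tightness of $(\Delta_1,\Delta_2)$. ∎

*Proof of Theorem 6.* We prove (8) under the hypotheses of (a), which cover those of (b) and, for large $n$, those of (c).

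By Lemma 10, $|\hat\theta/\theta-1|\le N^{-1/3}$ with probability tending to one. By Lemma 11, with probability tending to one, $\hat\varepsilon$ is one of at most five deterministic values of order $N^{-4/5}$. Applying Proposition 9 to each of them gives
$$\beta_0(\hat\theta\hat\varepsilon)=m(\rho,\hat\varepsilon)+\sqrt N\,(\Delta_1+o_P(1)).\tag{10}$$

Fix one of these values $\varepsilon$, and fix $h\in\mathbb R$. By (3), (5) and Le Cam's third lemma (van der Vaart, 1998, Example 6.7), the variable $(M_\varepsilon-m(\rho,\varepsilon))/\sqrt N$ converges in law to $\mathcal N(h,1)$ under $\rho_h$. By Lemma 3(1) and 3(3) with $\lambda=\rho_h$, the variable $(M_\varepsilon-m(\rho_h,\varepsilon))/\sqrt N$ converges to $\mathcal N(0,1)$ under the same law. Consequently,
$$m(\rho_h,\varepsilon)=m(\rho,\varepsilon)+\sqrt N\,(h+o(1)).\tag{11}$$

Fix $a>0$. By (10), (11) and the monotonicity of $m$, the following implications hold with probability tending to one:
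$$\Delta_1<h-a\ \Longrightarrow\ \hat\rho\le\rho_h,\qquad\Delta_1>h+a\ \Longrightarrow\ \hat\rho\ge\rho_h.$$
Since $\Delta_1$ is tight, applying them on a fine finite grid of values of $h$ proves (8).

The limit laws and the Fisher informations now follow from (6), (8) and Proposition 8. Sufficiency follows from Lemma 12. ∎

### 3.5 Exponential families and likelihood functions for barcodes

Gaussian and exponential family models for barcodes, which Monod et al. (2019) impose by assumption, can now be derived from the evolutionary process.

**Corollary 13.**

*(a) On $\Theta_n'$, let $\mathscr L$ be the likelihood function of the degree 0 barcode, of the barcodes in all degrees, or of the full sequence data. In each case, for bounded $g$ and $h$,*
$$\log\frac{\mathscr L(\theta_g,\rho_h)}{\mathscr L(\theta,\rho)}=h\sqrt N\Big(\frac{\hat\rho}\rho-1\Big)+g\sqrt{\theta\log n}\Big(\frac{\hat\theta}\theta-1\Big)-\frac{h^2+g^2}2+o_P(1).$$

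*(b) In the setting of Theorem 6(b), the degree 0 barcode is asymptotically equivalent to one observation from the exponential family*
$$p_\rho(j)=\frac{c(n,j)\,\rho^j}{\rho(\rho+1)\cdots(\rho+n-1)},\qquad1\le j\le n,$$
*where the $c(n,j)$ are the unsigned Stirling numbers of the first kind. That is, each observation can be simulated from the other, without knowing $\rho$, with total variation error tending to zero uniformly.*

*Proof.* (a) Each of the three observations $T'$ determines $(\hat\theta,\hat\rho)$. Its likelihood ratio is $\mathbb E[\Lambda\mid T']$. The proof of Lemma 12, with conditioning on $T'$, shows that this equals $\Lambda(1+o_P(1))$. Now use (3), (6) and (8).

(b) The generating function of $K$ is $\prod_{i<n}(i+\rho z)/(i+\rho)$, so its law is $p_\rho$. We have $\lambda\kappa_n'(\lambda)=\operatorname{Var}_\lambda K\sim N$ for $\lambda\sim\rho$. Thus the estimator $\kappa_n^{-1}(K)$ satisfies (8), and $K$ is asymptotically sufficient by Lemma 12. Starting from either $K$ or the barcode, we can therefore simulate $\mathcal H$ and compute the other. ∎

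## 4 Application: Recombination and reassortment in viral genomes

Crossover in HIV and reassortment in influenza are examples of the two kinds of mechanism in Definition 1. We first simplify the estimator for bounded rates. We then determine which homological degrees can occur for segmented genomes.

### 4.1 A closed-form estimator

**Corollary 14.** *Under the hypotheses of Theorem 6(a), suppose that $\bar\rho_n$ is bounded. Put $\varepsilon=(\log n)^{-4/5}$ and*
$$\check\rho=\frac{\beta_0(\hat\theta\varepsilon)-2/\varepsilon}{\log n}.$$
*Then $\check\rho$ satisfies (8). It can therefore replace $\hat\rho$ in each part of Theorem 6.*

*Proof.* We have $N=\rho\log n+O(1)$. By Proposition 9, it suffices to show that $m(\rho,\varepsilon)=N+2/\varepsilon+o(\sqrt N)$.

Conditioning on $A_\varepsilon$ gives $m(\rho,\varepsilon)=N+\mathbb EA_\varepsilon-\mathbb E\kappa_{A_\varepsilon}(\rho)$. The last term is $O(\log\log n)$, by Jensen's inequality and Lemma 3(2). Write $\mu(t)=\mathbb EA_t$. Since $\operatorname{Var}A_t\le\mu$,
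$$\mu'=-\tfrac12\mathbb E[A_t(A_t-1+\rho)]\ge-\tfrac12\mu(\mu+\rho).$$
Integrating the resulting inequality for $1/\mu$ gives $1/\mu(\varepsilon)\le(1/n+\varepsilon/2)e^{\rho\varepsilon/2}$. Together with Lemma 3(2), this yields $\mu(\varepsilon)=2/\varepsilon+O(1)$. ∎

### 4.2 Higher homology of segmented genomes

A *tree metric* on a finite set $X$ is a pseudometric obtained by mapping $X$ to the vertices of a tree with positive edge lengths. Under the infinite-sites assumption, the Hamming distance within a nonrecombining segment is a tree metric. For $k$ segments, the Hamming distance is thus a sum of $k$ tree metrics, however many reassortments have occurred.

**Theorem 15.** *Let $d$ be a sum of $k\ge1$ tree metrics on a finite set $X$. Then*
$$H_p(\mathrm{VR}_r(X,d))=0\qquad\text{for all }r\ge0\text{ and all }p\ge2^{k-1}.$$
*For every $k$, there is such a sum with nonzero homology in degree $2^{k-1}-1$.*

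We use the *tight span* $E(X)$ of a finite metric space (Dress, 1984). It is a contractible compact polyhedron containing $X$ isometrically. Its closed balls are subpolyhedra. Any family of them for which each distance between centers is at most the sum of the two radii has a nonempty, contractible intersection.

By Theorem 9 of Dress (1984), $\dim E(X)\le b$ provided that the following holds. For every $Z\subseteq X$ with $2b+2$ points and every fixed-point-free involution $\iota$ of $Z$, there is a fixed-point-free permutation $\pi\ne\iota$ of $Z$ with
$$\sum_{z\in Z}d(z,\iota z)\le\sum_{z\in Z}d(z,\pi z).\tag{12}$$

The passage from tight spans to Vietoris–Rips complexes follows Lim et al. (2024). We verify (12) by combining the tropical description of trees by matrices of rank two (Speyer and Sturmfels, 2004) with a rank argument in the spirit of Lovász et al. (1980). The case $k=2$ is related to the work of Karzanov (1998) on two-dimensional tight spans.

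*Proof.* Identifying points at distance zero does not change the homotopy type of $\mathrm{VR}_r$, so assume that $d$ is a metric. We work in the integral domain of finite real linear combinations of real powers of a variable $t$.

Consider one of the trees, with metric $d_i$. Choose a root, and attach each $x\in X$ to its vertex by a new edge of length zero, so that the points of $X$ become distinct leaves. Let $h(v)$ be the distance from the root to $v$. For an edge $e$, let $v_e$ be its endpoint on the side of the root. Choose real numbers $c_e$ that are linearly independent over $\mathbb Q$, and set
$$a_x=\sum_{e\text{ on the path from the root to }x}c_e\,t^{-2h(v_e)},\qquad W^{(i)}_{xy}=t^{h(x)+h(y)}(a_x-a_y).$$
Suppose that the paths to $x\ne y$ separate at $v$. The leading exponent of $a_x-a_y$ is $-2h(v)$, because its coefficient is a nonempty signed sum of distinct $c_e$. So $W^{(i)}$ has zero diagonal, and each off-diagonal entry has leading exponent $h(x)+h(y)-2h(v)=d_i(x,y)$.

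Put $W_{xy}=\prod_{i=1}^kW^{(i)}_{xy}$. This matrix has zero diagonal, and its off-diagonal entries have leading exponents $d(x,y)$. Expanding the product writes $W_{xy}$ as a sum of $2^k$ terms of the form $f(x)g(y)$. Hence $W$ has rank at most $2^k$.

Let $b=2^{k-1}$ and $|Z|=2b+2$. The principal minor of $W$ on $Z$ vanishes. Its nonzero terms are indexed by the fixed-point-free permutations $\pi$, and have leading exponents $\sum_zd(z,\pi z)$. No term can have a strictly larger leading exponent than all the others. This proves (12), so $\dim E(X)\le b$.

Let $Y\subseteq E(X)$ be the union of the closed balls of radius $r/2$ about the points of $X$. The nerve of these balls is $\mathrm{VR}_r(X,d)$, which is therefore homotopy equivalent to $Y$. For $p\ge b$, both outer groups in the exact sequence
$$H_{p+1}(E(X),Y)\longrightarrow H_p(Y)\longrightarrow H_p(E(X))$$
vanish, the first by dimension and the last by contractibility. Thus $H_p(Y)=0$.

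For sharpness, take the standard example $X=\{0,1\}^k$ with the Hamming distance, which is a sum of $k$ one-edge tree metrics. At scale $k-1$ only antipodal pairs are nonadjacent. The complex is the boundary of a cross-polytope with $2^k$ vertices, a sphere of dimension $2^{k-1}-1$. ∎

Suppose that observed distances differ from such a sum by at most $\eta$. The inclusion from scale $r$ to scale $r+2\eta$ then factors through a complex covered by the theorem. All bars in degrees $p\ge2^{k-1}$ therefore have length at most $2\eta$.

Monod et al. (2019) study concatenated hemagglutinin and neuraminidase segments, for which $k=2$. Up to this error, degrees 0 and 1 make up the whole of the persistent homology of such data. A longer bar in degree 2 would certify that two trees cannot explain the distances to within $\eta$.

## 5 Discussion

In the high-mutation regime of Theorem 6, the degree 0 barcode is asymptotically sufficient for the process that generated the data. It records only the edge lengths of a minimum spanning tree, and discards the identities of the individuals, the sites of the mutations and the gene trees. Nevertheless, neither higher barcodes nor the true ancestral recombination graph can improve inference on the rates to first order. Higher homology keeps its separate role of certifying and locating reticulation without a population model.

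The theorem has limitations. It assumes neutrality, constant population size and infinite sites. It does not cover bounded $\theta$. Some lower bound is needed, since the barcode is constant when $\theta=0$, but we do not claim that $N^{3/2}\log n$ is optimal. The results are asymptotic, the constants in the estimators were chosen for ease of proof, and we make no claim about their accuracy at a given sample size. For bounded $\rho$ the rate $(\log n)^{-1/2}$ is slow, although the complete history does no better.

Two questions remain open here. The first is whether sufficiency holds for crossover with unbounded $\rho$. Proposition 4 applies there, but our bound on the number of splits does not. The second is whether the degree 1 barcode is asymptotically sufficient on its own.

## Appendix

### A1 Proof of Lemma 3

(1) The transition from $i+1$ to $i$ active blocks is a freeze with probability $p_i=\lambda/(\lambda+i)$, independently of the other transitions and of the holding times. Moreover $\sum_ip_i^2\le1+\lambda$.

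(2) The variance bound is an instance of negative correlation in death processes (Ball and Donnelly, 1987); we give a direct proof. Write $\mu=\mathbb EA_t$ and $v=\operatorname{Var}A_t$. The total jump rate from $j$ is $q(j)=j\psi(j)$, where $\psi(j)=(j-1+\lambda)/2$. The forward equations give
$$\mu'=-\mathbb Eq(A_t),\qquad v'=\mathbb Eq(A_t)-2\operatorname{Cov}(A_t,q(A_t)).$$
By Jensen's inequality, $\mu'\le-\mu(\mu-1)/2$. Hence $(\mu-1)'\le-(\mu-1)^2/2$ while $\mu>1$, and so $\mu\le1+2/t$. This argument also applies when $\lambda=0$.

Let $\tilde{\mathbb E}$ denote expectation under the size-biased law of $A_t$. Since $\psi$ is increasing, Chebyshev's association inequality gives
$$\operatorname{Cov}(A_t,q(A_t))=\mu\,\tilde{\mathbb E}[\psi(A_t)(A_t-\mu)]\ge\mu\,\tilde{\mathbb E}\psi(A_t)\,\tilde{\mathbb E}(A_t-\mu)=\frac v\mu\,\mathbb Eq(A_t).$$
Thus $(v-\mu)'\le-2\mu^{-1}\mathbb Eq(A_t)\,(v-\mu)$. As $v-\mu=-n$ initially, it remains negative.

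(3) The difference $M_t-K$ counts the mergers of active blocks after time $t$. Given $A_t=j$, it has variance at most $j$ and mean $j-\kappa_j(\lambda)$, which is 1-Lipschitz in $j$. Its variance is therefore at most $\mathbb EA_t+\operatorname{Var}A_t$.

(4) Since $q(j)p_{j-1}=\lambda j/2$, the process $\kappa_{A_t}(\lambda)+\frac\lambda2\int_0^tA_u\,du$ is a martingale, also in the filtration of the whole ancestral process. It starts at $\kappa_n(\lambda)$ and has total quadratic variation $\sum_ip_i^2\le1+\lambda$. Stop it at $\tau$, and note that $0\le\kappa_{A_\tau}(\lambda)\le1$.

(5) Realize the chain by placing Poisson marks at rate $\lambda/2$ on a Kingman tree and freezing each block at its first mark. Two individuals share a block at time $t$ exactly when they have merged by then and the path between them is unmarked. Increasing $\lambda$ adds marks, which refines the partition. ∎

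### A2 Proof of Lemma 7

For fixed $\rho$, related calculations appear in Ethier and Griffiths (1990). We need a bound that is uniform in $\rho$.

Let $Z_t$ be the number of lineages, and let $z=\mathbb EZ_t$. All moments are finite, by comparison with a Yule process. Splits occur at rate at most $\rho Z_t/2$, so Jensen's inequality gives
$$z'\le\tfrac12z(\rho+1-z).\tag{13}$$

**Early splits.** Put $t_0=1/(\rho+1)$ and $y(t)=\exp(\frac12\int_0^tz)$. By (13), $(zy)'\le\frac12(\rho+1)zy$. Hence $y'=zy/2\le\frac n2e^{(\rho+1)t/2}$, and
$$y(t_0)\le1+\frac n{\rho+1}(e^{1/2}-1)\le1+\frac n\rho.$$
The expected number of splits up to time $t_0$ is at most
$$\rho\log y(t_0)\le\rho\log(1+n/\rho)\le N.$$

**Later splits, segmented case.** Let $Z_t^i$ count the lineages carrying segment $i$. Each is the block-counting process of a Kingman coalescent, whose expected height is less than 2. Thus $\mathbb E\zeta\le1+2k$.

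Since $Z_\zeta\le k$, the number of splits in $(t_0,\zeta]$ is at most $k$ plus the number of mergers in that interval. We have $Z_t\le\sum_iZ^i_t$, and $j^2\le1+4\binom j2$ for all $j\ge1$. The expected number of these mergers is therefore at most
$$\frac k2\sum_{i=1}^k\mathbb E\int_{t_0}^\zeta\Big(1+4\binom{Z^i_t}2\Big)dt=\frac k2\sum_{i=1}^k\Big(\mathbb E\zeta-t_0+4\,\mathbb E(Z^i_{t_0}-1)\Big).$$
As $\mathbb E(Z^i_{t_0}-1)\le2/t_0$, this is $O(1+\rho)$.

**Later splits, bounded case.** Inequality (13) gives $z(t)\le\rho+1+2/t$. So the expected number of splits in $(t_0,1]$ is $O(1)$, and $\mathbb EZ_1=O(1)$. The time $\zeta$ is at most the first time $\tau\ge1$ with $Z_\tau=1$. For $j\ge2$ put
$$c_j=\sum_{l\ge1}\frac{\rho^l}{(j-1)j\cdots(j+l-2)}\le e^\rho-1,$$
and let $f(j)=\sum_{i=2}^jc_i$. Then $(j-1)c_j=\rho(1+c_{j+1})$. It follows that $f(Z_t)$ plus the number of splits since time 1, stopped at $\tau$, is a nonnegative supermartingale. The expected number of splits in $(1,\tau]$ is at most $\mathbb Ef(Z_1)=O(1)$.

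The number of mergers in $(1,\tau]$ is at most $Z_1$ plus the number of splits, so it also has bounded mean. Mergers occur at rate at least 1 throughout this interval, and hence $\mathbb E\zeta\le\mathbb E\tau=O(1)$. ∎
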